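\documentclass[a4paper, 11pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{braket}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Maj}{Maj}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\LPN}{\mathrm{LPN}}

\begin{document}

\title{The sample exponent for efficiently PAC-learning states of stabiliser nullity $\nu\geq 1$ is $\lceil \nu/2\rceil$, assuming low-noise LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rocchetto (2018) showed that $n$-qubit stabiliser states can be PAC-learned in polynomial time from exact Pauli expectation values. We determine how far this extends to states with a small non-stabiliser part. For fixed $\nu\geq1$ we give a polynomial-time algorithm that learns a predictor for any state of stabiliser nullity at most $\nu$ from $O(n^{\lceil\nu/2\rceil})$ examples. If Learning Parity with Noise (LPN) in dimension $N$ is hard at noise rate $N^{-c}$ for every $c<1$, then no polynomial-time learner with additive accuracy below $2^{-\lceil\nu/2\rceil}$ has a smaller exponent, although $O(n)$ examples suffice with unlimited time. If LPN is hard for even one such $c$, then states prepared by Clifford circuits with $t(n)$ $T$ gates are learnable in polynomial time if and only if $t$ is bounded, at every fixed non-trivial accuracy. Tomography and classical simulation, in contrast, remain efficient for $t=O(\log n)$. Under subexponential hardness of the same problem, the time needed at accuracy $2^{-t}$ is $n^{\Theta(t)}$ for $t$ up to a small power of $n$. This gives a conditional answer to a question of Anshu and Arunachalam.
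\end{abstract}

\section{Introduction}

In the Probably Approximately Correct (PAC) model for quantum states, a learner sees random measurements together with their expected values on an unknown state, and must predict the value of the next measurement. Aaronson proved that $O(n)$ examples suffice for every $n$-qubit state if computation is free~\cite{aaronson}. Rocchetto proved that for stabiliser states and Pauli measurements the computation can also be done in polynomial time~\cite{rocchetto}.

Other algorithms for stabiliser states tolerate a few non-Clifford gates. A state prepared by a Clifford circuit with $t$ $T$ gates can be simulated~\cite{ag}, and reconstructed from copies~\cite{gikl,loh}, in time $\mathrm{poly}(n)\,2^{O(t)}$. The reason is that such a state has \textit{stabiliser nullity} at most $t$: up to a Clifford circuit, all but $t$ of its qubits are in a stabiliser state. Following Rocchetto's result, Anshu and Arunachalam asked for the time complexity of PAC-learning these states~\cite[Question~13]{survey}.

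Here we show that in the PAC model the non-stabiliser part of the state enters the exponent of $n$. For fixed nullity $\nu\geq1$ we give a polynomial-time learner that uses $O(n^{\lceil\nu/2\rceil})$ examples. We then prove that the exponent $\lceil\nu/2\rceil$ is optimal for polynomial-time learners with accuracy below $2^{-\lceil\nu/2\rceil}$, assuming that Learning Parity with Noise (LPN) is hard at every noise rate $N^{-c}$ with $c<1$. For example, states made with two $T$ gates can be learned efficiently from $O(n)$ examples, while under this assumption a single Toffoli gate raises the exponent to $2$.

Hardness of LPN at any one rate $N^{-c}$ is enough to show that no unbounded number of $T$ gates can be handled in polynomial time, even if probabilities need only be predicted to within $0.49$. Subexponential hardness gives the tight time bound $n^{\Theta(t)}$ at accuracy $2^{-t}$, for $t$ up to a small power of $n$. In all these lower bounds the learner receives exact expectation values and may output any predictor. The noise of the LPN instance is placed in the choice of measurement, and the non-stabiliser part of the state corrects it, so that none appears in the labels.

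Section~\ref{sec:model} sets out the learning model and the hardness assumption, and discusses earlier work. Section~\ref{sec:nullity} describes the Pauli expectation values of a state of small nullity. The algorithm is given in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conc} lists the questions that remain.

\section{The PAC model and noisy parities}
\label{sec:model}

By a \textit{Pauli operator} we mean an element of $\pm\{I,X,Y,Z\}^{\otimes n}$. We identify $P$ with the two-outcome measurement whose first element is $(I+P)/2$. Its \textit{label} on a state $\rho$ is
\[
q_\rho(P)=\frac{1+\Tr(P\rho)}{2}.
\]
An \textit{example} is a pair $(P,q_\rho(P))$, where $P$ is drawn from an unknown distribution $\mathcal D$ on Pauli operators. As in~\cite{rocchetto}, labels are exact. Our algorithm only copies and compares them.

\begin{definition}
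A learner for a class $\mathcal V$ of $n$-qubit states, with accuracy $\gamma$ and error parameters $\varepsilon,\delta$, is a randomised algorithm that receives independent examples and outputs a predictor $h$. For every $\rho\in\mathcal V$ and every $\mathcal D$, with probability at least $1-\delta$, the predictor must satisfy
\[
\Pr_{P\sim\mathcal D}\big[\,|h(P)-q_\rho(P)|>\gamma\,\big]\leq\varepsilon .
\]
The running time includes drawing the examples and evaluating $h$ once.
\end{definition}

Accuracy $\gamma=1/2$ is trivial. For fixed $\gamma,\varepsilon,\delta>0$, Aaronson's theorem gives an inefficient learner for all states with $O(n)$ examples~\cite{aaronson}. We define the \textit{sample exponent} for efficiently learning a class as the infimum of the numbers $a$ such that, for all fixed $\gamma,\varepsilon,\delta>0$, some polynomial-time learner uses $O(n^a)$ examples. This is a form of the computational sample complexity of Decatur, Goldreich and Ron~\cite{dgr}.

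An LPN sample of dimension $N$ and noise rate $p$ is a pair $(a,a\cdot s+e)$. The secret $s\in\F^N$ is uniform and shared by all samples. The vector $a\in\F^N$ is uniform, the bit $e$ equals $1$ with probability $p$, and both are drawn independently for each sample.

\begin{definition}
Let $0<c<1$. The assumption $\LPN(c)$ states that, for every polynomial size bound and all large $N$, no circuit of that size distinguishes a list of LPN samples with $p=N^{-c}$ from a list of uniform elements of $\F^{N+1}$ with advantage $1/5$. \emph{Subexponential} $\LPN(c)$ states the same for the size bound $2^{N^\beta}$, for some $\beta>0$.
\end{definition}

The use of LPN in cryptography goes back to~\cite{bfkl}. The assumption becomes stronger as $c$ increases. The rate $N^{-1/2}$ is that of Alekhnovich's cryptosystem~\cite{alekhnovich}, and rates as low as $\log^2N/N$ have been used~\cite{blsv}. If the assumption is made for quantum circuits, our lower bounds apply to quantum learners too.

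Two earlier results connect LPN with states of this kind. Gollakota and Liang proved that PAC-learning stabiliser states is LPN-hard when the labels are noisy~\cite{gl}. Hinsche et al.\ proved that learning the output distribution of a Clifford circuit with one $T$ gate is LPN-hard~\cite{hinsche}. In both cases the learner observes noisy outcomes. With exact labels, stabiliser states are easy to learn by~\cite{rocchetto}, and states with one $T$ gate are easy by Theorem~\ref{th:upper} below. Liang proved hardness of PAC-learning Clifford circuits when the hypothesis must itself be a Clifford circuit~\cite{liang}, and Yoganathan studied conditions under which simulability implies learnability~\cite{yoganathan}. The tomography algorithms for small nullity~\cite{gikl,loh,bittel} choose their own measurements, so they do not apply to the present model. For classical concept classes, Daniely and Vardi derived hardness at any superconstant size parameter, for instance for DNF formulas with $\omega(1)$ terms, from local pseudorandom generators~\cite{dv}.

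Our proofs borrow several ideas. The algorithm starts from the span computation of~\cite{rocchetto} and applies the nested differences of Helmbold, Sloan and Warmuth~\cite{hsw} to vectors of low-degree monomials. Such linearisation is used by Courtois and Meier~\cite{cm}, who observed that degree $\lceil k/2\rceil$ suffices to attack any function of $k$ bits, and by Arora and Ge~\cite{aroragge}. Lemma~\ref{lem:rm} is a version, with its equality case, of a dimension bound of Smolensky~\cite{smolensky}. The lower bounds follow the principle of Kearns and Valiant that decryption functions are hard to learn~\cite{kv}, applied to LPN encryption with an error-correcting code~\cite{grs}. The quadratically spaced interpolation nodes in Section~\ref{sec:anyacc} come from \v{S}palek's dual polynomial for OR~\cite{spalek}.

\section{Stabiliser nullity}
\label{sec:nullity}

Up to sign, a Pauli operator is described by its \textit{check vector} in $\F^{2n}$. Multiplying operators adds their check vectors, and two operators commute exactly when their check vectors are orthogonal under the symplectic form~\cite{nc}. A \textit{stabiliser state}, pure or mixed, has the form $2^{-n}\sum_{P\in\mathcal S}P$, where $\mathcal S$ is an Abelian group of Pauli operators not containing $-I$. On this state a Pauli operator has non-zero expectation exactly when it lies in $\pm\mathcal S$.

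\begin{definition}
A state has \emph{nullity at most $\nu$} if it equals $C(\tau\otimes\sigma)C^\dagger$, where $C$ is a Clifford circuit, $\tau$ is any state on at most $\nu$ qubits and $\sigma$ is a stabiliser state. A state is \emph{$t$-doped} if it is prepared from $\ket{0^n}$ by Clifford gates and at most $t$ gates $T=\mathrm{diag}(1,e^{i\pi/4})$.
\end{definition}

For pure states this is the nullity of~\cite{bchk}. In particular, a state with $n-\nu$ independent Pauli stabilisers has nullity at most $\nu$, because a Clifford circuit maps them to single-qubit $Z$ operators. A $T$ gate commutes with every Pauli operator that commutes with $Z$ on its qubit, so it preserves a subgroup of index at most $2$ of the stabiliser group. Hence $t$-doped states have nullity at most $t$. Likewise, a Toffoli gate commutes with every Pauli operator that commutes with $Z$ on each control and with $X$ on the target, so it adds at most $3$ to the nullity.

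We will use coordinates adapted to a subspace $V\subseteq\F^{2n}$. Let $W=V\cap V^\perp$ and choose $U$ with $V=U\oplus W$. The symplectic form is non-degenerate on $U$, so $\dim U=2g$ for some $g$. It vanishes on $W$, so $\ell=\dim W\leq n$. Fix a Pauli operator $Q_u$ for each $u\in U$, with $Q_0=I$, and Pauli operators $R_1,\dots,R_\ell$ whose check vectors form a basis of $W$. Each Pauli operator with check vector in $V$ can be written uniquely as
\begin{equation}
\label{eq:coords}
P=Q_uR^x,\qquad R^x=(-1)^{x_0}R_1^{x_1}\cdots R_\ell^{x_\ell},\qquad u\in U,\quad x\in\F^{\ell+1}.
\end{equation}
The coordinates $(u,x)$ can be computed in polynomial time by Gaussian elimination and multiplication of Pauli operators. The map $x\mapsto R^x$ is a group homomorphism. In these coordinates the expectation values depend on only a few linear functions of $x$.

\begin{lemma}
\label{lem:structure}
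Let $\rho$ have nullity at most $\nu$, and let $V$ be spanned by check vectors of Pauli operators with non-zero expectation on $\rho$. Let $k$ be the codimension of the subspace $K=\{x:R^x\rho=\rho\}$ of $\F^{\ell+1}$. Then
\[
1\leq k\leq \nu+1-g,
\]
and $\Tr(Q_uR^x\rho)$ depends only on $u$ and the coset $x+K$.
\end{lemma}

\begin{proof}
The last claim follows from $R^{x+x'}\rho=R^x\rho$ for $x'\in K$. The vector $e_0=(1,0,\dots,0)$ has $R^{e_0}=-I$, so $e_0\notin K$ and $k\geq1$.

Conjugating by $C$, we may assume that $\rho=\tau\otimes\sigma$. Decreasing $\nu$ if necessary, we may assume that $\tau$ has $\nu$ qubits. If $P'\otimes P''$ has non-zero expectation, then $P''$ stabilises $\sigma$ up to sign. This property passes to all Pauli operators with check vector in $V$. Their second factors therefore commute, so the projection $\pi:V\to\F^{2\nu}$ onto the first factor preserves the symplectic form.

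It follows that $\pi(U)$ is non-degenerate of dimension $2g$. Its orthogonal complement in $\F^{2\nu}$ is non-degenerate of dimension $2(\nu-g)$ and contains the isotropic subspace $\pi(W)$. Thus $\dim\pi(W)\leq\nu-g$. So the vectors $x$ for which $R^x$ acts trivially on the first factor form a subspace of codimension at most $\nu-g$. For each such $x$, one of $x$ and $x+e_0$ lies in $K$. Hence $k\leq\nu-g+1$.
\end{proof}

\section{Learning states of bounded nullity}
\label{sec:upper}

We first extend the theorem of~\cite{rocchetto} to every nullity. No computational assumption is needed for this.

\begin{theorem}[Upper bound]
\label{th:upper}
Let $\nu\geq1$. States of nullity at most $\nu$ can be learned with accuracy $\gamma=0$ from
\[
O\!\left(\frac{8^{\nu}\,(n+2)^{\lceil\nu/2\rceil}}{\varepsilon\delta}\right)
\]
examples, in time polynomial in this number. In particular, for $t\geq1$, the $t$-doped states can be learned in time $n^{O(t)}\,\mathrm{poly}(1/\varepsilon,1/\delta)$.
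\end{theorem}

The learner uses half of its examples to find a space $V$ as in Lemma~\ref{lem:structure}. It does not try to find $K$. Instead, it uses the other half to separate examples with different labels by polynomials of degree
\[
d=\lceil\nu/2\rceil .
\]
For a binary vector $x$ of any length, let $\phi(x)$ be the vector over $\F$ of all multilinear monomials in $x$ of degree at most $d$. It includes the constant $1$, so it is never zero. The following lemma explains the choice of degree.

\begin{lemma}
\label{lem:rm}
Let $k\leq2d+1$, and let $A,B\subseteq\F^k$ be disjoint non-empty sets with $\Span\phi(A)=\Span\phi(B)$. Then $k=2d+1$ and $A\cup B=\F^k$.
\end{lemma}

\begin{proof}
Pad all vectors with zeros to length $2d+1$. It suffices to prove that $Y=A\cup B$ is then all of $\F^{2d+1}$. Let $\mathcal C$ be the Reed--Muller code of functions of degree at most $d$ on $\F^{2d+1}$. This code is self-dual and has minimum weight $2^{d+1}$~\cite[Chapter~13]{ms}.

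Let $\mathcal C_1\subseteq\F^Y$ consist of the restrictions to $Y$ of all codewords. Let $\mathcal C_0\subseteq\mathcal C_1$ consist of the restrictions of the codewords that vanish outside $Y$. Self-duality gives $\mathcal C_0=\mathcal C_1^\perp$, so $\dim\mathcal C_0+\dim\mathcal C_1=|Y|$. On the other hand,
\[
\dim\mathcal C_1=\dim\Span\phi(Y)\leq\min(|A|,|B|)\leq|Y|/2.
\]
Therefore $\mathcal C_0=\mathcal C_1$. This means that the product of any codeword with the indicator of $Y$ is again a codeword.

Suppose that $y\in Y$ and $y'\notin Y$. Take an affine subspace of dimension $d+1$ through both points. Its indicator has degree $d$ and weight $2^{d+1}$. Multiplying it by the indicator of $Y$ gives a non-zero codeword of smaller weight, which is impossible.
\end{proof}

Fix $V$ and $u\in U$, and consider a list $\mathcal T_u$ of examples of the form $Q_uR^x$. For two labels $a<b$ occurring in $\mathcal T_u$ we define a chain $H_0\supseteq H_1\supseteq\cdots$. The space $H_0$ is the whole space in which $\phi(x)$ takes its values. For $j\geq1$, set $H_j=\Span\phi(A_j)$, where
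\begin{equation}
\label{eq:chain}
A_j=\left\{x\text{ occurring in }\mathcal T_u:\ \phi(x)\in H_{j-1},\ x\text{ has label }
\begin{cases}a&\text{if $j$ is odd}\\ b&\text{if $j$ is even}\end{cases}\right\}.
\end{equation}

\begin{lemma}
\label{lem:depth}
In the setting of Lemma~\ref{lem:structure}, with $\nu\geq1$, we have $H_j=0$ for all $j>2^k$.
\end{lemma}

\begin{proof}
Let $L:\F^{\ell+1}\to\F^k$ be a linear surjection with kernel $K$. The label of $Q_uR^x$ is a function of $Lx$. A monomial of degree at most $d$ in $Lx$ is a polynomial of degree at most $d$ in $x$, so there is a linear map $\widetilde L$ with $\phi(Lx)=\widetilde L\phi(x)$. For $j\geq1$ the spaces $\widetilde LH_j=\Span\phi(LA_j)$ are nested, have dimension at most $2^k$, and are non-zero whenever $A_j$ is non-empty. It suffices to show that $\widetilde LH_{j+1}\neq\widetilde LH_j$ whenever $A_{j+1}$ is non-empty.

Suppose that the two spaces are equal. The sets $LA_j$ and $LA_{j+1}$ are non-empty, and they are disjoint because they carry different labels. Since $k\leq\nu+1-g\leq2d+1-g$, Lemma~\ref{lem:rm} gives $k=2d+1$ and $g=0$, and shows that every $x\in\F^{\ell+1}$ has label $a$ or $b$. As $g=0$, we have $Q_u=I$. The operators $R^0=I$ and $R^{e_0}=-I$ have labels $1$ and $0$, so these are the only labels. Then $R^x\rho=\pm\rho$ for every $x$, which gives $k=1$. This contradicts $k=2d+1\geq3$.
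\end{proof}

Every $x$ thus has a \textit{depth}, the largest $j$ with $\phi(x)\in H_j$. We say that $a$ \textit{beats} $b$ at $x$ if the depth is odd, and that $b$ beats $a$ otherwise. A training example with label $a$ that lies in $H_j$ for an even $j$ belongs to $A_{j+1}$, so its depth is odd. In the same way, a training example with label $b$ has even depth. Hence, at each training example, the true label beats every other label.

\begin{algorithm}[H]
\caption{Learning}
\label{algo:learn}
\textbf{Input:} independent training sets $\mathcal T'$ and $\mathcal T$, each with $m$ examples\\
\textbf{Output:} a space $V$, lists of labels and chains of subspaces
\begin{algorithmic}[1]
\State let $V$ be the span of the check vectors in $\mathcal T'$ whose label is not $1/2$
\State fix coordinates $(u,x)$ for $V$ as in Eq.~\ref{eq:coords}
\For{$u\in U$}
\State let $\mathcal T_u$ be the examples of $\mathcal T$ with check vector in $V$ and first coordinate $u$
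\State store the labels in $\mathcal T_u$ and, for each pair $a<b$ of them, the chain of Eq.~\ref{eq:chain}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Prediction}
\label{algo:predict}
\textbf{Input:} the output of Algorithm~\ref{algo:learn} and a Pauli operator $P$\\
\textbf{Output:} a prediction of $q_\rho(P)$
\begin{algorithmic}[1]
\If{$P=Q_uR^x$ for some $(u,x)$, and a label stored for $u$ beats all the others at $x$}
\State return that label
\Else
\State return $1/2$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We bound the probability of a wrong prediction over the training sets and one test example.

If the test vector is outside $V$, the prediction is wrong only when the label is not $1/2$. Consider the $m+1$ examples formed by $\mathcal T'$ and the test example. Among those whose label is not $1/2$, at most $2n$ have a check vector outside the span of the others. By symmetry, this kind of error has probability at most $2n/(m+1)$.

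For test vectors in $V$, fix $\mathcal T'$ and build the chains from the $m+1$ examples formed by $\mathcal T$ and the test example. For each $u$, mark one example with each label. For each chain and each $j\geq1$, also mark examples in $A_j$ that give a basis of $H_j$. The vectors $\phi(x)$ have at most $D=(n+2)^d$ entries. Each $u$ has at most $2^k$ labels. By Lemmas~\ref{lem:structure} and~\ref{lem:depth}, the number of marked examples is at most
\[
4^g\left(2^k+\binom{2^k}{2}2^kD\right)\leq4^g8^kD\leq8^{\nu+1}D.
\]
Deleting an unmarked example leaves the lists of labels unchanged and, by induction on $j$, leaves every $H_j$ unchanged. An unmarked example with check vector in $V$ is therefore predicted correctly from the other $m$. By symmetry, this kind of error has probability at most $8^{\nu+1}D/(m+1)$.

The expected error is at most $\varepsilon\delta$ once $m\geq(2n+8^{\nu+1}D)/(\varepsilon\delta)$, and Markov's inequality gives the learning guarantee. The computation consists of $2^{O(\nu)}$ Gaussian eliminations on matrices of size polynomial in $m$, together with the changes of coordinates.
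\end{proof}

The predictor in~\cite{rocchetto} comes from a quantum state, whereas ours need not. Some relaxation of this kind is necessary already at nullity $2$, unless $\mathsf{NP}\subseteq\mathsf{BQP}$.

\begin{proposition}
\label{prop:proper}
Suppose that pure states of nullity at most $2$ have a learner with $\delta=1/10$ that runs in time $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$ and whose predictor is $q_\sigma$, presented as a quantum circuit that prepares $\sigma$. Then $\mathsf{NP}\subseteq\mathsf{BQP}$.
\end{proposition}

\begin{proof}
Given a $3$-colourable graph, take one qubit for each pair of a vertex and a colour in $\mathbb Z_3$. Two qubits \textit{conflict} if they have the same vertex, or the same colour and adjacent vertices. For a proper colouring $\chi$, let $\rho$ be the uniform superposition of the indicator strings of $\chi$, $\chi+1$ and $\chi+2$. Three strings lie in an affine plane, so $\rho$ has $n-2$ independent $Z$-type stabilisers. We have $\Tr(Z_i\rho)=1/3$ for every qubit and $\Tr(Z_iZ_j\rho)=-1/3$ for every conflicting pair. These values can be supplied without knowing $\chi$.

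Run the learner on the uniform distribution over these operators, of which there are at most $n^2$, with $\varepsilon=\gamma=1/(100n^2)$. If it succeeds, $\sigma$ reproduces every one of these expectations to within $2\gamma$. Measure $\sigma$ in the computational basis. A conflicting pair reads $11$ with probability
\[
\tfrac14\Tr\big((I-Z_i-Z_j+Z_iZ_j)\sigma\big)\leq\tfrac32\gamma .
\]
By inclusion--exclusion, the qubits of a vertex read $000$ with probability at most $1-3(\frac13-\gamma)+\frac92\gamma=\frac{15}2\gamma$. A union bound shows that the outcome is a proper colouring with probability at least $9/10$. The outcome can be checked, so $3$-colourability is in $\mathsf{BQP}$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

In this section $\varepsilon=\delta=1/10$, the constant $c\in(0,1)$ is fixed, and predictors are unrestricted. The first theorem matches the exponent of Theorem~\ref{th:upper}.

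\begin{theorem}[The exponent is optimal]
\label{th:sharp}
Assume $\LPN(c)$. Fix $\nu\geq1$ and $\gamma<2^{-\lceil\nu/2\rceil}$. Every polynomial-time learner with accuracy $\gamma$ for pure states of nullity at most $\nu$ uses $\Omega(n^{c\lceil\nu/2\rceil})$ examples. For $\nu=3$ this already holds for states prepared by Clifford gates and one Toffoli gate.

Consequently, if $\LPN(c)$ holds for every $c<1$, the sample exponent for efficiently learning states of nullity at most $\nu$ is exactly $\lceil\nu/2\rceil$.
\end{theorem}

The second matches the bound for $T$ gates up to a constant factor in the exponent.

\begin{theorem}[Dependence on the number of $T$ gates]
\label{th:tcount}
There are constants $a>0$ and $t_0$, depending only on $c$, such that the following hold for learners with accuracy $2^{-t}$ for $t$-doped states, for all large $n$.
\begin{enumerate}
\item Under $\LPN(c)$, for each fixed $t\geq t_0$, a polynomial-time learner uses at least $n^{at}$ examples.
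\item Under subexponential $\LPN(c)$, there is $\kappa>0$ such that, for $t_0\leq t\leq n^\kappa$, every learner takes time at least $n^{at}$.
\end{enumerate}
\end{theorem}

The third shows that the exponent grows even when the accuracy is barely better than trivial.

\begin{theorem}[Hardness at every accuracy]
\label{th:anyacc}
Assume $\LPN(c)$ and fix $\gamma<1/2$. For all sufficiently large fixed $\nu$ and $t$, a polynomial-time learner with accuracy $\gamma$ uses $n^{\Omega(\sqrt\nu)}$ examples for pure states of nullity at most $\nu$, and $n^{\Omega(\sqrt t/\log t)}$ examples for $t$-doped states. The constants in the exponents depend only on $c$ and $\gamma$.

Consequently, $t(n)$-doped states can be learned in polynomial time with accuracy $\gamma$ if and only if $t(n)$ is bounded.
\end{theorem}

The three proofs share one reduction. It needs a small state whose expectation values decode a repetition code exactly. We give the reduction first and then construct such a state for each theorem.

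\subsection{From noisy parities to exact labels}

Write $|x|$ for Hamming weight, $\mathbf 1$ for the all-ones vector, and $Z^x=Z_1^{x_1}\cdots Z_k^{x_k}$.

\begin{definition}
Let $\alpha>0$. A \emph{$(k,r,\alpha)$-decoder} is a pure state $\ket\psi$ on qubits $0,1,\dots,k$, and possibly further qubits, such that
\[
\bra\psi Z_0Z^{y\mathbf 1+e}\ket\psi=(-1)^y\alpha\qquad\text{for all }y\in\F\text{ and all }e\in\F^k\text{ with }|e|\leq r.
\]
\end{definition}

The value must not vary with $e$ at all, because the reduction has to produce exact labels without knowing $e$.

\begin{lemma}
\label{lem:reduction}
Let $\ket\psi$ be a $(k,r,\alpha)$-decoder on $n_0$ qubits and let $n\geq n_0+kN$. Let $\mathcal V$ contain every state obtained from $\ket\psi\ket{0^{n-n_0}}$ by CNOT gates. Suppose that $\mathcal V$ has a learner with accuracy $\gamma<\alpha/2$ that uses $m$ examples, where
\begin{equation}
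\label{eq:few}
(m+1)\binom{k}{r+1}p^{\,r+1}\leq\frac1{10}.
\end{equation}
Then LPN samples of dimension $N$ and noise rate $p$ can be distinguished from uniform with advantage $1/5$, by a circuit of size polynomial in $n$ and the running time of the learner.
\end{lemma}

\begin{proof}
Arrange $kN$ of the added qubits in blocks $B_1,\dots,B_k$ of size $N$. For a secret $s$, apply a CNOT from qubit $i$ of the decoder to qubit $j$ of $B_i$, for all $1\leq i\leq k$ and all $j$ with $s_j=1$. Call the resulting state $\rho_s\in\mathcal V$. Conjugation by these gates sends the operator $Z^a$ on block $B_i$, written $Z^a_{B_i}$, to $Z_i^{a\cdot s}Z^a_{B_i}$. It fixes $Z_0,\dots,Z_k$.

To make one example, take $k$ fresh samples $(a_i,b_i)$ and a uniform bit $y$, and set
\[
P=Z_0\prod_{i=1}^kZ_i^{\,b_i+y}\,Z^{a_i}_{B_i},\qquad\text{with proposed label }\frac{1+(-1)^y\alpha}2 .
\]
The distinguisher gives $m$ such examples to the learner and evaluates the predictor on one more operator $P$. It guesses $y=0$ if $h(P)>1/2$, and guesses $y=1$ otherwise or if the time bound is exceeded. It accepts if its guess is correct.

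Suppose that the samples are uniform. Then the last bit $y$ is independent of the last operator and of the training set, so the distinguisher accepts with probability $1/2$.

Suppose instead that $b_i=a_i\cdot s+e_i$. For fixed $s$, the operators are independent draws from one distribution, and
\[
\Tr(P\rho_s)=\bra\psi Z_0\prod_{i=1}^kZ_i^{\,b_i+y+a_i\cdot s}\ket\psi=\bra\psi Z_0Z^{y\mathbf 1+e}\ket\psi .
\]
The proposed label therefore equals $q_{\rho_s}(P)$ unless $|e|>r$, an event of probability at most $\binom k{r+1}p^{r+1}$. By Eq.~\ref{eq:few}, all $m+1$ proposed labels are true with probability at least $9/10$. Run on the same operators with their true labels, the learner would predict the last label to within $\gamma$ with probability at least $8/10$. When both events occur the guess is correct, since $\gamma<\alpha/2$. So the distinguisher accepts with probability at least $7/10$.
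\end{proof}

Adding qubits in $\ket0$ and applying CNOT gates increases neither the nullity nor the number of $T$ gates. For a fixed decoder we can take $N=\lfloor(n-n_0)/k\rfloor=\Theta(n)$. Under $\LPN(c)$, a polynomial-time learner with accuracy below $\alpha/2$ must then violate Eq.~\ref{eq:few} for all large $n$, so
\begin{equation}
\label{eq:master}
m=\Omega\big(n^{c(r+1)}\big).
\end{equation}

\subsection{Decoding by majority}

Decoders of small nullity come from Fourier expansions.

\begin{lemma}
\label{lem:fourier}
Let $\mu_z$ be real numbers, indexed by the strings $z\in\F^k$ of odd weight, such that $\sum_z\mu_z(-1)^{z\cdot e}=1$ whenever $|e|\leq r$. Put $\Lambda=\sum_z|\mu_z|$. Then there is a $(k,r,1/\Lambda)$-decoder of nullity at most $k$.
\end{lemma}

\begin{proof}
Let $\theta_z$ be $1$ if $\mu_z<0$ and $0$ otherwise, and take
\[
\ket\psi=\sum_z\sqrt{|\mu_z|/\Lambda}\;\ket{\theta_z}\ket z .
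\]
Then $\bra\psi Z_0Z^x\ket\psi=\Lambda^{-1}\sum_z\mu_z(-1)^{z\cdot x}$. As $z\cdot\mathbf 1=1$, this equals $(-1)^y/\Lambda$ for $x=y\mathbf 1+e$ with $|e|\leq r$. The state has $k+1$ qubits and is stabilised by $-Z^{\mathbf 1}$.
\end{proof}

For $k=2r+1$, let $\Maj(x)$ be $1$ if $|x|\leq r$ and $-1$ otherwise.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Take $r=\lceil\nu/2\rceil-1$, so that $k=2r+1\leq\nu$. Expand $\Maj(x)=\sum_z\mu_z(-1)^{z\cdot x}$. Since $\Maj(x+\mathbf 1)=-\Maj(x)$, only the $2^{2r}$ strings of odd weight contribute. Parseval's identity and the Cauchy--Schwarz inequality give $\Lambda\leq2^r$. Lemma~\ref{lem:fourier} yields a decoder of nullity at most $\nu$ with $\alpha/2\geq2^{-r-1}>\gamma$, and Eq.~\ref{eq:master} is the claimed bound.

For $k=3$ the coefficients are $1/2$ at $100$, $010$ and $001$, and $-1/2$ at $111$. The decoder is
\[
\frac12\sum_{z_1,z_2\in\F}\ket{z_1z_2}\ket{z_1,\,z_2,\,1+z_1+z_2},
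\]
where qubit $0$ holds the product of $z_1$ and $z_2$. It is prepared by Clifford gates and one Toffoli gate. The statement about the sample exponent follows from Theorem~\ref{th:upper} by letting $c$ tend to $1$.
\end{proof}

To control the number of $T$ gates we put the majority function in the amplitudes. Toffoli and controlled-Hadamard gates have exact Clifford+$T$ circuits of constant size, so no approximation error arises.

\begin{proof}[Proof of Theorem~\ref{th:tcount}]
For $k=2r+1$, consider
\[
\ket\varphi=\frac1{\sqrt2}\Big(\ket0\ket{0^k}+2^{-k/2}\sum_{x\in\F^k}\Maj(x)\ket1\ket x\Big).
\]
It satisfies $\bra\varphi X_0X^x\ket\varphi=2^{-k/2}\Maj(x)$. Applying Hadamard gates to its $k+1$ qubits therefore gives a $(k,r,2^{-k/2})$-decoder. To prepare $\ket\varphi$, start from $\ket+\ket{0^k}$ and apply $k$ Hadamard gates controlled on qubit $0$. Then compute the majority bit reversibly, apply $Z$ to it and uncompute. Majority has Boolean circuits of linear size, built from adders. The decoder thus uses at most $C_1k$ qubits and $C_1k$ $T$ gates, for an absolute constant $C_1\geq1$.

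Let $t_0\leq t\leq n^{c/4}$ with $t_0$ large, and let $k$ be the largest odd integer not exceeding $t/C_1$. Then $r+1\geq t/(4C_1)$ and $2^{-t}<2^{-k/2-1}$. For large $n$ we may take $N=\lceil\sqrt n\rceil$ in Lemma~\ref{lem:reduction}. With $p=N^{-c}$,
\[
\binom k{r+1}p^{r+1}\leq(kp)^{r+1}\leq n^{-c(r+1)/4}\leq n^{-2at},\qquad a=\frac c{32C_1}.
\]
For large $n$, any learner with fewer than $n^{at}$ examples satisfies Eq.~\ref{eq:few}. If it runs in polynomial time, this contradicts $\LPN(c)$. If it runs in time less than $n^{at}$ with $t\leq n^\kappa$, the distinguisher has size $2^{O(n^\kappa\log n)}$. For $\kappa=\min(c/4,\beta/3)$ this is less than $2^{N^\beta}$, contradicting subexponential $\LPN(c)$.
\end{proof}

The same decoder gives a conclusion from constant noise alone. Suppose that a learner runs in time $\mathrm{poly}(n,2^t,1/\gamma)$, as tomography does. Take $r=\lceil\log_2N\rceil$, $t=O(r)$, $n=O(rN)$ and $\gamma=2^{-t}$. The learner then runs in time at most $N^C$ for some constant $C$. At the constant noise rate $p=2^{-C-3}$ we have $\binom k{r+1}p^{r+1}\leq(4p)^{r+1}\leq N^{-C-1}$, so Lemma~\ref{lem:reduction} applies for large $N$. Hence no such learner exists if LPN is hard for polynomial-size circuits at every constant noise rate.

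\subsection{Decoding with expectation values close to \texorpdfstring{$\pm1$}{1}}
\label{sec:anyacc}

The majority decoders lose a factor exponential in $r$ in their expectation values. A repetition code of length quadratic in $r$ avoids this loss.

\begin{lemma}
\label{lem:margin}
Fix $\alpha_0<1$. For every $r\geq2$ there is a $(k,r,\alpha)$-decoder with $\alpha>\alpha_0$ and nullity $O(r^2)$. There is also one with $\alpha>\alpha_0$ that is prepared exactly with $O(r^2\log^2r)$ $T$ gates. The implied constants depend only on $\alpha_0$.
\end{lemma}

\begin{proof}
Let $M\geq2$ be an even constant, to be chosen below. Set $w_i=1+Mi^2$ for $0\leq i\leq r$, and $k=w_r$. All the $w_i$ are odd. By Lagrange interpolation, every real polynomial $f$ of degree at most $r$ satisfies
\begin{equation}
\label{eq:lagrange}
f(0)=\sum_{i=0}^r\lambda_if(w_i),\qquad\lambda_i=\prod_{j\neq i}\frac{w_j}{w_j-w_i}.
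\end{equation}
We first bound $\Lambda=\sum_i|\lambda_i|$. For $i\geq1$,
\begin{equation}
\label{eq:denominator}
\prod_{j\neq i}|w_j-w_i|=M^r\prod_{j\neq i}|j-i|\,(j+i)=\tfrac12M^r(r-i)!\,(r+i)!\geq\tfrac12M^r(r!)^2 .
\end{equation}
Also
\[
\prod_{j=0}^rw_j=M^r(r!)^2\prod_{j=1}^r\Big(1+\frac1{Mj^2}\Big)\leq3M^r(r!)^2 .
\]
Hence $|\lambda_i|\leq6/w_i\leq6/(Mi^2)$ for $i\geq1$, and these terms sum to at most $10/M$. Taking $f=1$ in Eq.~\ref{eq:lagrange} gives $\sum_i\lambda_i=1$. Therefore $\Lambda\leq1+20/M$.

Let $z$ be uniform among the strings of weight $w$ in $\F^k$, and let $|e|\leq r$. Expanding $(-1)^{z\cdot e}=\prod_{j:e_j=1}(1-2z_j)$ gives
\[
\mathbb E\,(-1)^{z\cdot e}=\sum_{j=0}^{|e|}\binom{|e|}j(-2)^j\,\frac{w(w-1)\cdots(w-j+1)}{k(k-1)\cdots(k-j+1)} .
\]
This is a polynomial in $w$ of degree at most $r$ with value $1$ at $w=0$. Put $\mu_z=\lambda_i/\binom k{w_i}$ when $|z|=w_i$, and $\mu_z=0$ for other weights. By Eq.~\ref{eq:lagrange} these numbers satisfy the hypothesis of Lemma~\ref{lem:fourier}. We obtain a decoder of nullity at most $1+Mr^2$ with $\alpha\geq1/(1+20/M)$.

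For the second claim we construct a classical circuit with fair coins that samples $(\theta_z,z)$. By Eq.~\ref{eq:denominator}, and because $\prod_{j\neq0}(w_j-w_0)=M^r(r!)^2$, the numbers $J_i=M^r(2r)!\,|\lambda_i|$ are integers. Their sum $J$ has $O(r\log r)$ bits. The sampler has two steps.
\begin{enumerate}
\item Draw a uniform integer in $\{0,\dots,J-1\}$ and compare it with the partial sums of the $J_i$. This selects $i$ with probability $|\lambda_i|/\Lambda$. Set $\theta=1$ if $\lambda_i<0$, and $\theta=0$ otherwise.
\item Set a counter to $w_i$. For $j=k,\dots,1$, draw a uniform integer in $\{0,\dots,j-1\}$. If it is less than the counter, set $z_j=1$ and decrease the counter by one. Otherwise set $z_j=0$. The resulting $z$ is uniform among the strings of weight $w_i$.
\end{enumerate}
There are $k+1$ draws, and their ranges are fixed in advance. To draw from $\{0,\dots,B-1\}$, read $b=\lceil\log_2(BM(k+1))\rceil$ coins as an integer and reduce it modulo $B$. Declare failure if the integer is at least $B\lfloor2^b/B\rfloor$. The probability $\zeta$ that some draw fails is at most $1/M$. Conditioned on no failure, the draws are exactly uniform and independent. If any draw fails, replace $\theta$ by a fresh coin. Failed runs then contribute zero to the expectation, so
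\[
\mathbb E\,(-1)^{\theta+z\cdot(y\mathbf 1+e)}=(-1)^y\,\frac{1-\zeta}\Lambda\qquad\text{whenever }|e|\leq r .
\]

With schoolbook arithmetic, the first step takes $O(r^2\log^2r)$ Boolean gates and the second takes $O(k\log^2k)=O(r^2\log^2r)$. Prepare each coin as $\ket+$ and compute each Boolean gate onto a fresh qubit with $X$, CNOT and Toffoli gates. Let qubits $0,\dots,k$ hold $(\theta,z)$. The expectation of a product of $Z$ operators is the corresponding classical expectation, so the work qubits need not be uncomputed. The state is a decoder with $O(r^2\log^2r)$ $T$ gates and
\[
\alpha=\frac{1-\zeta}\Lambda\geq\frac{1-1/M}{1+20/M}.
\]
Both decoders have $\alpha>\alpha_0$ when $M$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:anyacc}]
Apply Lemma~\ref{lem:margin} with $\alpha_0=2\gamma$. Nullity $\nu$ allows $r=\Omega(\sqrt\nu)$, and $t$ $T$ gates allow $r=\Omega(\sqrt t/\log t)$. Eq.~\ref{eq:master} gives the two bounds.

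If $t(n)$ is bounded, Theorem~\ref{th:upper} gives a polynomial-time learner. Suppose that $t(n)$ is unbounded and that a learner runs in time $O(n^C)$. Fix $r\geq2$ with $c(r+1)>C$. For infinitely many $n$, the decoder of Lemma~\ref{lem:margin} has at most $t(n)$ $T$ gates and Eq.~\ref{eq:few} holds with $N=\lfloor(n-n_0)/k\rfloor$. Lemma~\ref{lem:reduction} then contradicts $\LPN(c)$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

Efficient PAC-learning of stabiliser states extends to every bounded nullity, provided the hypothesis may be a general predictor. Under low-noise LPN it extends to no unbounded nullity or number of $T$ gates, and at accuracy below $2^{-\lceil\nu/2\rceil}$ the sample exponent $\lceil\nu/2\rceil$ cannot be reduced. Rocchetto asked how efficient learning is related to efficient classical simulation~\cite{rocchetto}. Under our assumption, states with $\log\log n$ $T$ gates, for instance, can be simulated and reconstructed from copies in polynomial time, but cannot be PAC-learned in polynomial time even from exact Pauli expectation values.

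Two quantitative questions remain. When the accuracy is fixed independently of $\nu$, our bounds place the exponent between $\Omega(\sqrt\nu)$ and $\lceil\nu/2\rceil$, and we do not know its order. For $t$-doped states at accuracy $2^{-t}$ the exponent is linear in $t$, but we have not determined the constant. It would also be interesting to know whether similar lower bounds hold for a measurement distribution that is fixed in advance, since the distribution in Lemma~\ref{lem:reduction} depends on the target state.

\end{document}
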